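\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Xb}{X_{\textup{black}}}
\newcommand{\Xw}{X_{\textup{white}}}
\newcommand{\G}{\mathcal{G}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Global Optimality for Nonconvex Video Segmentation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the guarantee of Anderson and Sojoudi for separating a moving object from a static background by nonnegative rank-1 robust principal component analysis. Their main theorem says that, after the pixel values are shifted, an identifiability inequality holds exactly when the object covers less than $1/49$ of each frame and hides each pixel for less than $1/49$ of the video. Global optimality is then inferred from a landscape theorem of Fattahi and Sojoudi. We prove the equivalence from two observations, with an explicit shift in place of a limit. We then replace the landscape theorem by a direct argument that weighs a single cut in a bipartite graph. This argument also shows that, for global optimality, $1/49$ can be raised to any fraction below $1/4$, and that $1/4$ is the threshold.
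\end{abstract}

\section{Introduction}
\label{sec: introduction}
Separating moving objects from a fixed scene is a basic task in computer vision. When the frames of a video are arranged as the columns of a matrix, the scene has low rank and the objects form a sparse perturbation. Robust principal component analysis recovers the two parts by convex programming \cite{candes}. Fitting a product of two vectors in the $l_1$ norm needs far fewer variables, but that problem is nonconvex, and is NP-hard for general data \cite{gillis}.

Several works identify data for which such problems have no spurious local minima. Uncorrupted rank-1 data are treated by Josz et al.\ \cite{josz2018} and by Josz and Lai \cite{joszlai}. Fattahi and Sojoudi \cite{fattahi} allow sparse corruption of a positive rank-1 matrix, using a regularizer that penalizes large factors. For higher rank and randomly placed corruption, Gong et al.\ \cite{gong} prove local optimality of the true factors. Anderson and Sojoudi \cite{anderson} translate the hypotheses of \cite{fattahi} into properties of a video. Their main result, the rectangle identifiability theorem \cite[Theorem 2]{anderson}, is proved by four separate computations and two limits. The step from that theorem to global optimality, which is the harder one, is left to \cite{fattahi}.

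In this work, we shorten both steps. For the first, we keep the degree count of \cite{anderson} but apply it once to all vertices, and a single observation about a root mean square controls both constants in the inequality. The larger saving is in the second step, where we use only the standard first-order optimality condition. We need no symmetrization, additional regularizer, or probability.

Two ingredients of the second step come from earlier work. Sorting coordinates by their ratio to the true factors and perturbing the extreme ones is an idea used in \cite{fattahi}, and Josz and Lai \cite{joszlai} test a sign matrix against such a perturbation. Weighing corrupted cells against clean ones is also familiar from $l_1$ fitting of additive two-way tables; see Terbeck and Davies \cite{terbeck}. What we add is Proposition \ref{prop: condition}, which shows that the range of the pixel values alone bounds the condition numbers of the factors at every local minimum. The factors can then serve as weights in a cut.

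The paper proceeds as follows. Section \ref{sec: problem} sets up the model. Sections \ref{sec: connectivity} and \ref{sec: identifiability} prove the two theorems of \cite{anderson}, and Section \ref{sec: optimality} proves global optimality. Section \ref{sec: examples} tests the hypotheses on examples, and Section \ref{sec: conclusions} concludes.

\section{Problem Statement}
\label{sec: problem}
For a positive vector $x$, we write $\kappa(x)=x_{\max}/x_{\min}$. The norm $\|\cdot\|_1$ and inequalities between vectors are entrywise. We let $\sign(t)=\{t/|t|\}$ for $t\ne0$ and $\sign(0)=[-1,1]$, and we apply $\sign$ to matrices entrywise.

A video with $n=d_f$ frames of $m=d_md_n$ pixels is a matrix $X\in\mathbb{R}^{m\times n}$, with one row per pixel and one column per frame. Its entries lie in an interval $[\Xb,\Xw]$ with $\Xb>0$, and we define the \textit{contrast}
\begin{equation*}
\rho=\Xw/\Xb .
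\end{equation*}
In \cite{anderson}, gray levels in $[0,255]$ are shifted by some $\Delta X>0$, so that $\rho=1+255/\Delta X$. The video is modeled as
\begin{equation}
X=u^*v^{*\top}+S,\quad u^*,v^*>0,\quad \|u^*\|_2=\|v^*\|_2, \label{eqn: model}
\end{equation}
and the background $w^*=(u^*,v^*)$ is sought by solving
\begin{equation}
\min_{u,v\ge0}\ f(u,v)=\|X-uv^\top\|_1+\lambda\bigl|u^\top u-v^\top v\bigr|, \label{eqn: problem}
\end{equation}
where $\lambda>0$. In \cite{anderson}, $w^*$ is taken to be the global minimizer. We assume only (\ref{eqn: model}), and obtain optimality as a conclusion.

Let $F=\{(h,k):S_{hk}\ne0\}$ be the \textit{foreground set} and let $B$ be its complement. These are the edge sets of two bipartite graphs $\G(F)$ and $\G(B)$, whose vertices are the pixels and the frames. We denote by $p_f$ the largest number of foreground entries in a row, and by $q$ the largest number in a column.

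A number $c\in(0,1]$ is \textit{admissible} if every entry of
\begin{equation*}
\begin{bmatrix}u^*u^{*\top}&X\\ X^\top&v^*v^{*\top}\end{bmatrix}
\end{equation*}
exceeds $c\,(w^*_{\min})^2$. The \textit{connectivity} and \textit{identifiability} conditions of \cite{fattahi,anderson} are, respectively,
\begin{gather}
\G(B)\text{ is connected}, \label{eqn: connectivity}\\
\delta(\G(B))>\frac{48}{c^2}\,\kappa(w^*)^4\,\Delta(\G(F)), \label{eqn: identifiability}
\end{gather}
where $\delta$ and $\Delta$ denote minimum and maximum degree, and (\ref{eqn: identifiability}) is required for some admissible $c$.

We ask two questions: \textit{Which videos satisfy these conditions, and why does (\ref{eqn: problem}) then have no local minimum other than $w^*$?}

\section{Conditions for Connectivity}
\label{sec: connectivity}
We say that pixel $h$ is \textit{visible} in frame $k$ if $(h,k)\in B$. For completeness, we begin with the graph form of \cite[Theorem 1]{anderson}.

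\begin{theorem}[Common background pixel]
\label{thm: connectivity}
If every pixel is visible in some frame and some pixel is visible in every frame, then (\ref{eqn: connectivity}) holds.
\end{theorem}
\begin{proof}
The component of the pixel that is always visible contains every frame, and hence every pixel.
\end{proof}

Connectivity will not be needed as a separate hypothesis below. It is automatic once $p_f<n$ and $q<m/2$, since each pixel is then visible at some time and any two frames share a visible pixel.

\section{Conditions for Identifiability}
\label{sec: identifiability}
In this section, we prove the main theorem of \cite{anderson}. We use the hypotheses of that paper, except that the video need not contain a black pixel.

\begin{assumption}
\label{ass: video}
The foreground is a moving $p_m\times p_n$ rectangle that lies wholly inside some frame, so that $q=p_mp_n$. The background is static, i.e., all entries of $v^*$ equal one number $v_0^*$. Finally, $d_f=d_md_n=:d$.
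\end{assumption}

\begin{remark}[Size of the shift]
\label{rem: shift}
The proof in \cite{anderson} takes $\Delta X$ large and substitutes the limiting values $\kappa(w^*)=c=1$ into (\ref{eqn: identifiability}). A large shift is therefore part of that theorem, although its statement does not mention it, and Example \ref{ex: shift} shows that it cannot be omitted. We make it explicit as $\rho^6\le1+1/d$, which holds for all large $\Delta X$. Shifting keeps a static background static and does not change $S$.
\end{remark}

\begin{theorem}[Rectangle identifiability]
\label{thm: identifiability}
Let Assumption \ref{ass: video} hold, and let the shift be large enough that $\rho^6\le1+1/d$. Then (\ref{eqn: identifiability}) holds if and only if
\begin{equation}
p_f<\frac{d_f}{49}\quad\text{and}\quad p_mp_n<\frac{d_md_n}{49}. \label{eqn: size}
\end{equation}
The ``only if'' part holds for every $\rho$.
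\end{theorem}
\begin{proof}
Let $p=\max\{p_f,p_mp_n\}=\Delta(\G(F))$. The degrees of any vertex in $\G(F)$ and $\G(B)$ add up to $d$, so $\delta(\G(B))=d-p$. Thus (\ref{eqn: size}) says that $d-p>48p$, while (\ref{eqn: identifiability}) says that
\begin{equation}
d-p>48p\,\kappa(w^*)^4/c^2. \label{eqn: exact}
\end{equation}
Since $\kappa(w^*)\ge1\ge c$, the latter implies the former.

Conversely, suppose that $d-p>48p$. Every pixel is visible at some time, so each number $v_0^*u_h^*$ is an entry of $X$. Since $\|u^*\|_2^2=d\,v_0^{*2}$, the root mean square of these numbers is $v_0^{*2}$. Hence all entries of $v_0^*w^*$ lie in $[\Xb,\Xw]$. This gives $\kappa(w^*)\le\rho$ and $(w^*_{\min})^2\le v_0^{*2}\le\rho\Xb$, so every $c\in(0,1/\rho)$ is admissible. As $d$ and $p$ are integers,
\begin{equation*}
48p\,\rho^6\le48p+48p/d<48p+1\le d-p,
\end{equation*}
and (\ref{eqn: exact}) follows for $c$ close to $1/\rho$.
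\end{proof}

For an arbitrary shift, the same proof shows that (\ref{eqn: exact}) is the exact criterion and that $d>(1+48\rho^6)p$ is sufficient.

\section{Conditions for Global Optimality}
\label{sec: optimality}
We now show directly that (\ref{eqn: size}) rules out spurious local minima. Until Corollary \ref{cor: video}, we do not use Assumption \ref{ass: video}. For a feasible point $(u,v)$, we write $R=uv^\top-X$.

\subsection{Necessary Conditions for Local Optimality}
The only result that we quote is the usual first-order condition \cite[Theorem 2.3.10 and the corollary to Proposition 2.4.3]{clarke}. Let $\varphi$ be a finite convex function and let $H$ be a continuously differentiable map. If $w$ is a local minimum of $\varphi\circ H$ on the nonnegative orthant, then there is a subgradient $y\in\partial\varphi(H(w))$ such that $g=H'(w)^\top y$ satisfies $g\ge0$ and $w_ig_i=0$ for all $i$.

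\begin{proposition}[Sign matrix]
\label{prop: sign}
If $(u,v)$ is a local minimum of (\ref{eqn: problem}), then $u,v>0$, $\|u\|_2=\|v\|_2$, and some $\Lambda\in\sign(R)$ satisfies
\begin{equation}
\Lambda v=0,\qquad \Lambda^\top u=0. \label{eqn: stationary}
\end{equation}
\end{proposition}
\begin{proof}
The origin is not a local minimum, because $f(tw^*)=f(0)-t^2\|u^*v^{*\top}\|_1$ for small $t>0$. The first-order condition provides $\Lambda\in\sign(R)$ and $s\in\sign(u^\top u-v^\top v)$ with
\begin{equation*}
g_u=\Lambda v+2\lambda su\ge0,\qquad g_v=\Lambda^\top u-2\lambda sv\ge0,
\end{equation*}
and $u^\top g_u=v^\top g_v=0$. Subtracting these equalities gives $2\lambda s(u^\top u+v^\top v)=0$. Thus $s=0$, and so $\|u\|_2=\|v\|_2>0$. If $u_h=0$, then every entry in row $h$ of $\Lambda$ is $-1$, which contradicts $\Lambda v\ge0$. Hence $u>0$, and likewise $v>0$. This forces $g_u=0$ and $g_v=0$.
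\end{proof}

The next proposition says that no pixel or frame can dominate a local minimum.

\begin{proposition}[Condition numbers]
\label{prop: condition}
If $(u,v)$ is a local minimum of (\ref{eqn: problem}), then $\kappa(u)\le\rho^2$ and $\kappa(v)\le\rho^2$.
\end{proposition}
\begin{proof}
Two pixels can be compared within one frame:
\begin{equation}
R_{hk}\le0\le R_{ik}\ \Longrightarrow\ u_h\le\rho u_i, \label{eqn: compare}
\end{equation}
since then $u_hv_k\le\Xw$ and $u_iv_k\ge\Xb$.

Fix pixels $h$ and $i$. As $\Lambda v=0$, there are frames $k$ and $l$ with $\Lambda_{hk}\le0\le\Lambda_{il}$, and hence $R_{hk}\le0\le R_{il}$. If columns $k$ and $l$ of $\Lambda$ are equal, then $R_{ik}\ge0$, and (\ref{eqn: compare}) gives $u_h\le\rho u_i$. Otherwise, their difference is nonzero and orthogonal to $u>0$, so $\Lambda_{jk}>\Lambda_{jl}$ for some pixel $j$. Then $\Lambda_{jk}>-1$ and $\Lambda_{jl}<1$, so $R_{jk}\ge0\ge R_{jl}$. Applying (\ref{eqn: compare}) in frames $k$ and $l$ gives $u_h\le\rho u_j\le\rho^2u_i$. The bound for $v$ follows by transposition.
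\end{proof}

\subsection{Sufficient Conditions for Global Optimality}
At a local minimum other than $w^*$, equation (\ref{eqn: stationary}) produces a cut in which the foreground carries at least half of the weight. A sparse foreground is too light to do so.

\begin{theorem}[Unique local minimum]
\label{thm: landscape}
Suppose that
\begin{equation}
p_f<\frac{n}{1+3\rho^2}\quad\text{and}\quad q<\frac{m}{1+3\rho^2}. \label{eqn: sparse}
\end{equation}
Then $w^*$ is the only local minimum of (\ref{eqn: problem}), and it is a global minimum.
\end{theorem}
\begin{proof}
On a sublevel set of $f$, both $\|u\|_2\|v\|_2$ and $\|u\|_2^2-\|v\|_2^2$ are bounded. Such sets are therefore compact, and a global minimum exists. It remains to show that every local minimum $(u,v)$ equals $w^*$. Let $\Lambda$ be as in Proposition \ref{prop: sign}.

\subsubsection{Weights}
Give pixel $h$ the mass $\mu_h=u_h/\|u\|_1$, frame $k$ the mass $\nu_k=v_k/\|v\|_1$, and the edge $(h,k)$ the weight $\mu_h\nu_k$. By Proposition \ref{prop: condition} and (\ref{eqn: sparse}), each pixel $h$ satisfies
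\begin{align*}
3\sum_{k:(h,k)\in F}\nu_k&\le3\rho^2p_f\,\nu_{\min}\\
&<(n-p_f)\,\nu_{\min}\le\sum_{k:(h,k)\in B}\nu_k .
\end{align*}
The same estimate applies to frames. Thus the neighbors of any vertex in $\G(F)$ have total mass less than $1/4$.

\subsubsection{The cut}
Give pixel $h$ the level $x_h=u_h/u_h^*$ and frame $k$ the level $y_k=v_k^*/v_k$, so that
\begin{equation}
R_{hk}=u_h^*v_k\,(x_h-y_k)\quad\text{for }(h,k)\in B. \label{eqn: levels}
\end{equation}
If all $m+n$ levels equal one number $t$, then $(u,v)=(tu^*,v^*/t)$, and equality of the norms gives $t=1$, as required.

Otherwise, the vertices of highest level form a nonempty proper subset $T$ of the vertices. Let $I$ and $J$ be the sets of pixels and frames in $T$. By (\ref{eqn: stationary}), the array $(\Lambda_{hk}\mu_h\nu_k)$ has zero row and column sums. Adding the rows in $I$ and subtracting the columns in $J$ gives
\begin{equation*}
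\sum_{h\in I,\,k\notin J}\Lambda_{hk}\mu_h\nu_k-\sum_{h\notin I,\,k\in J}\Lambda_{hk}\mu_h\nu_k=0 .
\end{equation*}
These sums run over the edges with exactly one end in $T$. Let $W$ be the total weight of those edges, and let $W_F$ be the weight of those in $F$. By (\ref{eqn: levels}), a background edge has $\Lambda_{hk}=1$ in the first sum and $\Lambda_{hk}=-1$ in the second. The left side is therefore at least $(W-W_F)-W_F$, so
\begin{equation}
W\le2W_F. \label{eqn: heavy}
\end{equation}

\subsubsection{Counting}
Let $a$ and $b$ be the masses of $I$ and $J$. Then $T$ has mass $\tau=a+b\in(0,2)$, and its complement has mass $2-\tau$. Counting the foreground edges of the cut from either side, the first step gives $W_F<\frac14\min\{\tau,2-\tau\}$. On the other hand, $ab\le\tau^2/4$ and $\max\{\tau,2-\tau\}\ge1$, so
\begin{align*}
W&=a(1-b)+(1-a)b=\tau-2ab\\
&\ge\tfrac12\tau(2-\tau)\ge\tfrac12\min\{\tau,2-\tau\}>2W_F .
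\end{align*}
This contradicts (\ref{eqn: heavy}).
\end{proof}

The guarantee of \cite{anderson} now follows, with a shift that does not depend on the size of the video.

\begin{corollary}[Video segmentation]
\label{cor: video}
Let Assumption \ref{ass: video} hold with $\rho\le4$, which for gray levels in $[0,255]$ means $\Delta X\ge85$. If (\ref{eqn: identifiability}) or (\ref{eqn: size}) holds, then $w^*$ is the unique global minimum of (\ref{eqn: problem}), and there is no other local minimum.
\end{corollary}
\begin{proof}
By Theorem \ref{thm: identifiability}, (\ref{eqn: identifiability}) implies (\ref{eqn: size}). Since $1+3\rho^2\le49$, (\ref{eqn: size}) implies (\ref{eqn: sparse}).
\end{proof}

\begin{remark}[General videos]
Theorem \ref{thm: landscape} only counts foreground entries, so objects need not be embedded in rectangles. It also allows $m\ne n$ and nonconstant $v^*$. Hence the video need not be resampled to make $d_f=d_md_n$.
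\end{remark}

\section{Numerical Examples}
\label{sec: examples}
The surveillance video of \cite{anderson} has $d=19623$, $p=271$ and $\rho=5255/5000$, so $d/p>72$. For this contrast, $1+48\rho^6<66$, which confirms identifiability. Theorem \ref{thm: landscape} needs only $d/p>4.32$. The following examples show what happens outside our hypotheses.

\begin{example}[Theorem \ref{thm: identifiability} needs a large shift]
\label{ex: shift}
Let $d=50$, and let a $1\times1$ object visit each pixel once, so that $p=1$ and (\ref{eqn: size}) holds. Take the range $[5000,5255]$ and a static background containing both endpoint values. By Corollary \ref{cor: video}, $w^*$ is the global minimizer. However, $\kappa(w^*)^4\ge1.051^4>49/48$, so (\ref{eqn: exact}) fails for every $c\le1$.
\end{example}

\begin{example}[The fraction $1/4$ is optimal]
For $t>1$, consider the video
\begin{equation*}
X=\begin{bmatrix}1&1&1/t&1\\1&1&1&1/t\\t&1&1&1\\1&t&1&1\end{bmatrix}
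\end{equation*}
with the all-ones background. Here $\rho=t^2$, $p_f=q=1$ and $m=n=4$. The rank-1 matrix $(1,1,t,t)^\top(1,1,1/t,1/t)$ has the same $l_1$ error as the background, namely $2(t-1/t)$. Thus $w^*$ is not a unique global minimum. For no $\rho>1$ can $1+3\rho^2$ in (\ref{eqn: sparse}) be replaced by a number less than $4$.
\end{example}

\begin{example}[Corollary \ref{cor: video} needs bounded contrast]
Let $d=50$, and let $X$ equal the all-ones background except that $X_{11}=256$. Then (\ref{eqn: connectivity}) holds, and so does (\ref{eqn: identifiability}) with $c=0.99$. A positive rank-1 matrix is parametrized by its corner entry $z$, the other entries $\alpha_k$ of its first row, and the other entries $\beta_h$ of its first column. Near $z=256$ and $\alpha_k=\beta_h=1$, its $l_1$ error is
\begin{multline*}
|z-256|+\sum_k|\alpha_k-1|+\sum_h|\beta_h-1|\\
+49^2-\frac1z\sum_k\alpha_k\sum_h\beta_h .
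\end{multline*}
At that point, the partial derivatives of the last term have magnitude at most $49/256<1$. The factors with equal norms therefore form a local minimum of (\ref{eqn: problem}). Its value is $49^2\cdot255/256$, whereas $f(w^*)=255$. This does not conflict with \cite{fattahi}, whose objective contains a regularizer that (\ref{eqn: problem}) lacks.
\end{example}

\section{Conclusions}
\label{sec: conclusions}
In this paper, we give short proofs of the rectangle identifiability theorem and of the global optimality guarantee drawn from it. The first rests on one degree identity and one root mean square. The second rests on a bound for the condition numbers of a local minimum, followed by one cut. As the shift grows, the resulting guarantee covers foregrounds that occupy any fraction below one quarter of each row and column, and it cannot be extended to one quarter itself.

\end{document}
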